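\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ellbar}{\underline{\ell}}
\newcommand{\dlow}{\underline{\delta}}
\newcommand{\dhigh}{\overline{\delta}}
\newcommand{\br}[1]{\langle #1\rangle}

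\title{An Extreme Value Limit for the Optimally Controlled Peak\\ of a Data Center with a Flat Load Profile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the running-maximum control problem of Carmona and Cui for a data center when the billing period $T$ is long. We assume that the load reverts to a constant level, that the marginal cost of the control increases strictly with the load, that the demand-response data vary smoothly on the time scale $T$, and that the marginal peak charge behaves like a power.
\vskip 0pt
We reduce the second-order HJB system on the wedge to a first-order system in time and in the running maximum. For tariffs up to a critical size, the reduced system gives the value, and a feedback attaining it, with an additive error $O(\log\log T)$. For the quadratic peak charge, the critical tariffs are those proportional to $T$.
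\vskip 0pt
At the critical size, the rescaled peak has the same limit law under all controls which are optimal up to $o(T)$. We identify this law through a Poisson record process with state-dependent intensity. Provided that full curtailment does not minimize the running cost at the reflecting boundary, the law belongs to none of the three classical extreme value types, and its variance is strictly larger than the Gumbel variance $\pi^2/6$.
\end{abstract}

\section{Introduction}

A demand charge bills a large consumer of electricity for the highest load drawn during a billing period. The period is usually a month, while fluctuations of the load of a data center die out much faster. The bill is therefore decided by the largest of many short excursions. Extreme value theory describes such maxima when the consumer is passive. However, the charge is meant to make the consumer react, and a consumer who reacts will take account of the record already set.

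\vskip 2pt
Carmona and Cui \cite{CC} model the load $L$ as a reflected mean-reverting diffusion with a bounded drift control. The data center pays an adjustment cost and a charge $\kappa\varphi(M_T)$ on the running maximum $M$, and it receives a demand-response (DR) reward. They characterize the value function as a viscosity solution of a Hamilton-Jacobi-Bellman (HJB) system on a wedge, and they report numerical experiments for a fixed horizon. We ask the following question about their model. \emph{When the billing period is long and the data center behaves optimally, what is the distribution of its peak? Is it still an extreme value distribution?}

The difficulty is that the peak lies at a height of order $\sqrt{\log T}$, where the load spends almost no time and where the bounded control is already saturated. The data center influences its peak through what it does at ordinary loads, which changes the frequency of large excursions. The running cost and the peak charge thus depend on very different parts of the state space, and they are coupled through the rate of a rare event.

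\vskip 2pt
The control of a running maximum goes back to \cite{HS}. Its viscosity theory is developed in \cite{BDR,BPZ,KPZ}, and explicit solutions of problems with exit times are found in \cite{Peskir,FR}. When the control is unbounded and its cost is quadratic, the optimal law is a reweighting of the uncontrolled one. This is used for the Brownian maximum in \cite{BK}, and large-time limits of such reweightings of Brownian motion are studied in \cite{RVY}. That representation is not available for bounded controls. On the probabilistic side, the maximum of a \emph{given} ergodic diffusion behaves like a maximum of independent random variables \cite{Newell,Berman,Davis}, and for Ornstein--Uhlenbeck tails its limit is Gumbel. We know of no earlier extreme value limit for a diffusion controlled optimally against its own maximum.

\vskip 4pt
We work under the assumptions listed in the abstract, which are made precise in Section~\ref{sec:problem}. The tariff enters through one number $k_T$, equal to $\sigma^2\kappa/(2\lambda T)$ for the quadratic charge, where $\sigma$ is the volatility and $\lambda$ the rate of mean reversion. Our contributions are: (i) a reduction of the HJB system to a first-order system, which gives the value and a nearly optimal feedback with error $O((1+k_T)\log\log T)$ (Theorem~\ref{thm:reduction}); (ii) when $k_T\to k\in(0,\infty)$, a limit law for the peak under every asymptotically optimal family of controls (Theorem~\ref{thm:limit}); and (iii) under the non-degeneracy condition \eqref{fo:ND}, a proof that this law is not max-stable and is strictly more dispersed than the Gumbel law (Theorem~\ref{thm:shape}). The reason for (iii) is a sunk-cost effect. A low record is worth protecting, so the data center curtails more. After a high record it relaxes, which makes a still higher record more likely. Section~\ref{sec:implications} treats $k_T\to0$ and $k_T\to\infty$, and the interaction with the DR program.

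The proof of (i) combines two known devices: a corrected test function, as in homogenization \cite{Evans}, and the structure of the martingales of Az\'ema and Yor \cite{AY}. The correctors solve an ergodic Bellman equation. For superlinear Hamiltonians, such equations on unbounded domains are known to be solvable for a half-line of constants \cite{KS,Ichihara}, with the long-run average cost singling out the endpoint. Here a whole half-line of solutions is needed, and the current record determines which one is used.

\section{The Control Problem over a Long Billing Period}\label{sec:problem}

\subsection{Underlying state process}
Let $W$ be a Brownian motion with respect to a filtration $(\cF_t)$ satisfying the usual conditions. Let $A=[\dlow,\dhigh]$ with $\dlow\le\dhigh$, and let $\cA$ be the set of progressively measurable $A$-valued processes. We fix constants $\lambda,\sigma>0$ and $\Theta\in\RR$, a floor $\ellbar$, and an initial state with $\ellbar\le\ell_0\le m_0$. For $\delta\in\cA$,
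\begin{equation}\label{fo:state}
dL_t=\bigl[-\lambda(L_t-\Theta)+\delta_t\bigr]dt+\sigma\,dW_t+dK_t,\quad L_0=\ell_0,\qquad M_t=m_0\vee\sup_{r\le t}L_r,
\end{equation}
where $K$ is the minimal nondecreasing process keeping $L\ge\ellbar$. We write
\[
\cL^\delta=\tfrac{\sigma^2}{2}\partial_x^2+[-\lambda(x-\Theta)+\delta]\partial_x,
\]
and we call the constant control $\dlow$ \emph{full curtailment}.

\subsection{Cost Functional and Value Function}
The running cost at time $t$ is $F(t/T,L_t,\delta_t)$, where
\[
F(s,x,\delta)=f(x,\delta)-\Pi(s)(B(s)-x)^+,\qquad f(x,\delta)=(a+bx-\alpha_0)\delta+\tfrac\beta2\delta^2 .
\]
We assume throughout that $b>0$ and $\beta>0$, and that $\Pi\ge0$ and $B$ belong to $C^1([0,1])$. For a nondecreasing function $\Phi$ we set
\[
J_\Phi(\delta)=\EE\Bigl[\int_0^TF(t/T,L_t,\delta_t)\,dt+\Phi(M_T)-\Phi(m_0)\Bigr],\qquad v_\Phi=\inf_{\delta\in\cA}J_\Phi(\delta).
\]
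For $\Phi=\kappa\varphi$, this is the value $v(0,\ell_0,m_0)$ of \cite{CC}. We assume that $\varphi$ is $C^1$ and nondecreasing, and that $\varphi'(x)\sim x^n$ as $x\to\infty$ for some $n\ge0$. The linear and quadratic charges of \cite{CC} correspond to $n=0$ and $n=1$. The tariff $\kappa\ge0$ may depend on $T$, and all the other data are fixed. A family of controls $(\delta^T)$ is \emph{asymptotically optimal} if
\[
J_{\kappa\varphi}(\delta^T)\le v_{\kappa\varphi}+o(T).
\]

For strict inequalities we shall need that $\dlow$ does not minimize $f(\ellbar,\cdot)$ over $A$, that is,
\begin{equation}\label{fo:ND}
\dlow<\dhigh\qquad\text{and}\qquad a+b\ellbar-\alpha_0+\beta\dlow<0 .
\end{equation}
This condition is assumed only where it is mentioned. The cost and control parameters in the experiments of \cite{CC} satisfy both \eqref{fo:ND} and $b>0$.

\subsection{Scales of the Peak and of the Tariff}
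Under full curtailment, the load has the invariant probability density
\[
\rho(x)=\text{const}\cdot\exp\bigl(-\lambda(x-\Theta-\dlow/\lambda)^2/\sigma^2\bigr),\qquad x\ge\ellbar,
\]
and $\cL^{\dlow}g=\frac{\sigma^2}{2\rho}(\rho g')'$. Define
\[
S(x)=1+\frac{2}{\sigma^2}\int_{\ellbar}^x\frac{1}{\rho(y)}\int_{\ellbar}^y\rho(z)\,dz\,dy .
\]
Then $\cL^{\dlow}S=1$ and $S'(\ellbar)=0$, so $S(x)-1$ is the mean time for the fully curtailed load to go from $\ellbar$ to $x$. Put $\br{x}=2+x-\ellbar$. L'H\^opital's rule gives
\begin{equation}\label{fo:tails}
\int_x^\infty\br{y}\rho(y)\,dy\le C\rho(x),\qquad S(x)\rho(x)\le\frac{C}{\br x},\qquad \frac{S'(x)}{S(x)}\sim\frac{2\lambda x}{\sigma^2}\quad(x\to\infty).
\end{equation}
In particular $S'\le C\br xS$ and $\log S(x)\sim\lambda x^2/\sigma^2$. The typical peak, the rescaled peak and the rescaled tariff are
\begin{equation}\label{fo:scales}
m_T=S^{-1}(T)\sim\sigma\sqrt{\frac{\log T}{\lambda}},\qquad Z_T=\frac{2\lambda m_T}{\sigma^2}(M_T-m_T),\qquad k_T=\frac{\sigma^2\kappa\,m_T^{\,n-1}}{2\lambda T}.
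\end{equation}

We shall have to perturb the charge $\kappa\varphi$, so we work with a larger class.

\begin{definition}
A \emph{charge of size} $\Gamma\ge0$ is a function $\Phi\in C^1([\ellbar,\infty))$ such that
\[
0\le\Phi'(x)\le\Gamma\,T\,m_T\,(1+\br x/m_T)^n .
\]
\end{definition}

Thus $\kappa\varphi$ is a charge of size $Ck_T$. From now on $T\ge T_0$, with $T_0$ large. The constants $C$ and $T_0$ may depend on the fixed data, including $(\ell_0,m_0)$. They do not depend on $T$, $\kappa$, $\Gamma$, $\Phi$ or the control.

\section{Estimates for the State Process}

The estimates of this section are uniform over the controls. The first one is standard, and it extends the load monotonicity of \cite{CC} to two different controls.

\begin{lemma}[Load comparison]\label{le:comparison}
Let $L,L'$ be two loads driven by the same Brownian motion on $[r,T]$, with $L_r\ge L'_r$ and controls $\delta\ge\delta'$. Then
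\[
0\le L_t-L'_t\le(L_r-L'_r)e^{-\lambda(t-r)}+\int_r^te^{-\lambda(t-u)}(\delta_u-\delta'_u)\,du .
\]
Consequently, the fully curtailed load started at $\ellbar$ is at each time stochastically smaller than $\rho$, and $\EE\br{L_t}\le C$ for every $t$ and every $\delta\in\cA$.
\end{lemma}

\begin{proof}
The difference $D=L-L'$ is continuous, and $dD=(-\lambda D+\delta-\delta')\,dt+dK-dK'$. On $\{D<0\}$ we have $dK'=0$, hence $dD\ge0$. This proves $D\ge0$. On $\{D>0\}$ we have $dK=0$, which gives the upper bound. The consequences follow by comparing the fully curtailed load started at $\ellbar$ with its stationary version and with $L$.
\end{proof}

For $x>m_0$, let $\tau_x=\inf\{t\le T:L_t\ge x\}$, with $\inf\emptyset=\infty$. Then $\{M_t<x\}=\{\tau_x>t\}$. We set
\[
\omega(x)=e^{-T/(6S(x))},\qquad h=\lambda^{-1}\log\log T .
\]

\begin{proposition}[High excursions]\label{pr:excursions}
For every $\delta\in\cA$ and $x>m_0$,
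\begin{gather}
\PP(\tau_x>T/2)\le2\omega(x),\label{fo:exc1}\\
\EE\int_0^{T\wedge\tau_x}e^{-(T-t)/S(x)}S(L_t)\,dt\le C\,S(x)\,\omega(x)\log\br x.\label{fo:exc2}
\end{gather}
If moreover $\delta=\dlow$ on $[T-h,T]$, then
\begin{equation}\label{fo:exc3}
\EE\bigl[S(L_T);\,\tau_x>T\bigr]\le C\,(1+S(x)/T)^{1/2}\,\omega(x)\log\br x.
\end{equation}
\end{proposition}

\begin{proof}
Let $g\ge0$ be $C^2$ and nondecreasing, with $g'(\ellbar)=0$. Since $\cL^\delta g\ge\cL^{\dlow}g$, It\^o's formula gives
\begin{equation}\label{fo:dynkin}
\EE\Bigl[\int_t^{T\wedge\tau_x}\cL^{\dlow}g(L_r)\,dr\Bigm|\cF_t\Bigr]\le g(x)\qquad\text{on }\{\tau_x>t\}.
\end{equation}
Take $g=S$. Markov's inequality gives $\PP(\tau_x>t+2S(x)\mid\cF_t)\le1/2$ whenever $t+2S(x)\le T$. By iteration,
\[
\PP(\tau_x>T/2)\le2^{-\lfloor T/(4S(x))\rfloor}\le2\omega(x).
\]

Next take $g(x)=\frac2{\sigma^2}\int_{\ellbar}^x\rho(y)^{-1}\int_{\ellbar}^yS\rho\,dz\,dy$, so that $\cL^{\dlow}g=S$. By \eqref{fo:tails}, $\int_{\ellbar}^yS\rho\le C\log\br y\int_{\ellbar}^y\rho$, and hence $g(x)\le CS(x)\log\br x$. We split the integral in \eqref{fo:exc2} at $T/2$. By \eqref{fo:dynkin}, the first part is at most $e^{-T/(2S(x))}g(x)$ and the second is at most $\PP(\tau_x>T/2)g(x)$. This proves \eqref{fo:exc2}.

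Finally, let $\underline L$ be the fully curtailed load started from $\ellbar$ at time $T/2$. It is independent of $\cF_{T/2}$. On $\{\tau_x>T\}$, Lemma~\ref{le:comparison} gives $L_T\le(\underline L_T+\varepsilon)\wedge x$, where
\[
\varepsilon=(x-\ellbar)e^{-\lambda T/2}+\lambda^{-1}(\dhigh-\dlow)e^{-\lambda h}\le C\br x/\log T .
\]
Since $S'\le C\br xS$ on $[\ellbar,x]$, we get $S(L_T)\le e^{C\br x^2/\log T}S(\underline L_T\wedge x)$ on this event. We also have $\br x^2\le C\log T+C\log(1+S(x)/T)$, so the exponential factor is at most $C(1+S(x)/T)^{1/2}$ for $T\ge T_0$. By Lemma~\ref{le:comparison} and \eqref{fo:tails},
\[
\EE S(\underline L_T\wedge x)\le\int_{\ellbar}^xS\rho+S(x)\int_x^\infty\rho\le C\log\br x .
\]
We enlarge the event to $\{\tau_x>T/2\}$, and conclude by independence and \eqref{fo:exc1}.
\end{proof}

All the error terms below will be controlled by the following integrals.

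\begin{lemma}\label{le:integral}
If $\Phi$ is a charge of size $\Gamma$, then
\[
\int_{\ellbar}^\infty\frac{\Phi'}{S}\,\omega\,dx\le C\Gamma,\qquad
\cE:=\int_{\ellbar}^\infty\frac{\Phi'}{S}\Bigl(1+\frac ST\Bigr)^{1/2}\omega\,\log\br x\,dx\le C\,\Gamma\log\log T .
\]
\end{lemma}

\begin{proof}
On $\{S\le\sqrt T\}$ we have $\br x\le Cm_T$ and $\omega\le e^{-\sqrt T/6}$, so this set contributes at most $C\Gamma$. On its complement, $S'/S\ge m_T/C$. The substitution $y=T/S(x)$ then gives
\[
\frac{Tm_T}{S}\,dx\le C\,|dy|,\qquad \frac{\br x}{m_T}\le C\Bigl(1+\log^+\frac1y\Bigr).
\]
The remaining part of $\cE$ is therefore at most
\[
C\,\Gamma\log m_T\int_0^\infty\Bigl(1+\log^+\frac1y\Bigr)^{n+1}\Bigl(1+\frac1y\Bigr)^{1/2}e^{-y/6}\,dy\le C\,\Gamma\log\log T.
\]
For the first integral, the same computation applies without the factor $\log m_T$.
\end{proof}

\section{The Ergodic Bellman Equation}

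We freeze the slow time $s\in[0,1]$ and consider, for a constant $c$, the equation
\begin{equation}\label{fo:ergodic}
\min_{\delta\in A}\bigl\{\cL^\delta U(x)+F(s,x,\delta)\bigr\}=c\quad(x\ge\ellbar),\qquad U'(\ellbar)=0 .
\end{equation}
We need its solutions which grow like $pS(x)$ with $p\ge0$. The coefficient $p$ will be the price that the data center attaches to the risk of a new peak.

\begin{proposition}[Solutions indexed by a price]\label{pr:cell}
For each $p>0$ there is exactly one constant $c=\bar H(s,p)$ for which \eqref{fo:ergodic} has a solution with $U'(x)/S'(x)\to p$ as $x\to\infty$. Denote this solution by $U(s,p,x)$, normalized by $U(s,p,\ellbar)=p$. The functions $\bar H$, $U$ and $U_x$ extend to $p=0$, where they still solve \eqref{fo:ergodic}, and they are $C^1$ in all their variables. Moreover:
\begin{itemize}
\item[(i)] The minimizer $\hat\delta(s,p,x)$ in \eqref{fo:ergodic} is nonincreasing and uniformly Lipschitz in $p$. There is a level $x_*$, independent of $(s,p)$, such that $\hat\delta=\dlow$ for $x\ge x_*$.
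\item[(ii)] The derivative $\eta=\partial_p\bar H$ is given by
\begin{equation}\label{fo:eta}
\frac1{\eta(s,p)}=\int_{\ellbar}^\infty\hat\rho(x)\,dx,\qquad\hat\rho(x)=\rho(x)\exp\Bigl(-\frac2{\sigma^2}\int_x^\infty\bigl(\hat\delta(s,p,y)-\dlow\bigr)dy\Bigr).
\end{equation}
It takes values in a compact interval $[1,\bar\eta]$, is nonincreasing and uniformly Lipschitz in $p$, and tends to $1$ as $p\to\infty$. Under \eqref{fo:ND}, it is strictly decreasing in $p$.
\item[(iii)] We have $U_p\ge0$, and
\[
|U_s|+|U_p-S|\le C\log\br x,\qquad|U_x-pS'|\le C(1+p).
\]
In particular, $U_p\le CS$ and $-C\br x\le U\le C\br x+CpS$.
\end{itemize}
\end{proposition}

The invariant density of the feedback $\hat\delta(s,p,\cdot)$ is $\eta\hat\rho$, which equals $\eta\rho$ above $x_*$. So $\eta$ measures how much more time the load spends at high levels than it does under full curtailment.

\begin{proof}
Set $\underline F(s,x)=F(s,x,\dlow)$, $\bar F(s)=\int\underline F\rho\,dx$, and
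\[
R(x,q)=\max_{\delta\in A}\bigl\{f(x,\dlow)-f(x,\delta)-(\delta-\dlow)q\bigr\}\ge0 .
\]
The maximizer is the projection of $-(a+bx-\alpha_0+q)/\beta$ on $A$, and we write it as $\dlow+u$. The function $R$ is $C^1$, with $R_q=-u$. Also $R=u=0$ as soon as $a+bx-\alpha_0+\beta\dlow+q\ge0$. In terms of $q=U'$, equation \eqref{fo:ergodic} reads
\begin{equation}\label{fo:ODE}
\tfrac{\sigma^2}2(\rho q)'=\bigl(c-\underline F+R(x,q)\bigr)\rho,\qquad q(\ellbar)=0 .
\end{equation}
Since $R$ is Lipschitz in $q$, there is a unique global solution $q(s,c,x)$ for every $c\in\RR$. It is $C^1$ in $(s,c,x)$. Indeed, subtracting the $C^1$ function $\int_{\ellbar}^x(c-\underline F)\rho$ from $\frac{\sigma^2}2\rho q$ leaves an equation with a $C^1$ right-hand side. Differentiating \eqref{fo:ODE}, and using that $\underline F$ is uniformly Lipschitz in $s$, we find
\begin{equation}\label{fo:qc}
q_c(x)=\frac2{\sigma^2\rho(x)}\int_{\ellbar}^x\exp\Bigl(-\frac2{\sigma^2}\int_y^xu\Bigr)\rho(y)\,dy\in[0,S'(x)],\qquad|q_s|\le Cq_c .
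\end{equation}

We now choose $x_*$. By \eqref{fo:tails},
\[
C_0=\sup_{s,x}\frac2{\sigma^2\rho(x)}\int_x^\infty|\bar F(s)-\underline F(s,y)|\,\rho(y)\,dy<\infty .
\]
As $b>0$, we can fix $x_*>\ellbar\vee\max B$ with $a+bx_*-\alpha_0+\beta\dlow\ge C_0$. Define
\[
p(s,c)=\tfrac{\sigma^2}2\rho(x_*)q(s,c,x_*)+\int_{x_*}^\infty(c-\underline F)\rho\,dx,\qquad\frac1{\bar\eta}=\int_{x_*}^\infty\rho\,dx .
\]
By \eqref{fo:qc}, $1/\bar\eta\le p_c\le1$ and $|p_s|\le Cp_c$. Hence $p(s,\cdot)$ is a bijection of $\RR$. Its inverse $\bar H$ is $C^1$, with $1\le\eta\le\bar\eta$ and $|\partial_s\bar H|\le C$. Integrating \eqref{fo:ODE} and using $R\ge0$ also gives $c-p(s,c)\le\bar F(s)$.

Let $p\ge0$ and $c=\bar H(s,p)$. We claim that
\begin{equation}\label{fo:qtail}
q(s,c,x)=pS'(x)-\frac2{\sigma^2\rho(x)}\int_x^\infty(c-p-\underline F)\rho\,dy,\qquad x\ge x_* .
\end{equation}
The right-hand side agrees with $q$ at $x_*$ by the definition of $p(s,c)$. It solves the differential equation in \eqref{fo:ODE} with $R$ omitted. It is also at least $-C_0$, because $p\ge0$ and $c-p\le\bar F$. By the choice of $x_*$, both $R$ and $u$ vanish along it, and the claim follows from uniqueness.

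In particular $q/S'\to p$, and $\hat\delta=\dlow$ on $[x_*,\infty)$. For $c<\bar H(s,0)$, monotonicity in $c$ gives $\limsup q/S'\le0$. This proves the uniqueness of the constant for $p>0$. We set
\[
U(s,p,x)=p+\int_{\ellbar}^xq(s,\bar H(s,p),y)\,dy.
\]

The derivative $U_{xp}=\eta q_c$ is nonnegative, and it is bounded on $[\ellbar,x_*]$. This proves (i) and $U_p\ge0$. Formula \eqref{fo:eta} is the identity $1/\eta=p_c$, written out with \eqref{fo:qc}. Together with (i), it shows that $\eta$ is nonincreasing and Lipschitz in $p$. For fixed $x>\ellbar$, the derivative $q_c(x)$ has a positive lower bound independent of $c$. Thus $\hat\delta(s,p,x)\to\dlow$ as $p\to\infty$, and $\eta\to1$.

Under \eqref{fo:ND}, the continuous function $\hat\delta(s,p,\cdot)$ exceeds $\dlow$ at $\ellbar$ and equals $\dlow$ at $x_*$. It therefore lies in the interior of $A$ on some open interval. On that interval $\hat\delta(s,p',\cdot)<\hat\delta(s,p,\cdot)$ for every $p'>p$, so $\eta$ is strictly decreasing.

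Finally, \eqref{fo:qc} on $[\ellbar,x_*]$, and \eqref{fo:qtail} with \eqref{fo:tails} on $[x_*,\infty)$, give
\begin{equation}\label{fo:mixed}
|U_{xs}|+|U_{xp}-S'|\le C/\br x,\qquad|U_x(s,0,x)|\le C .
\end{equation}
Here we used that $\underline F$ does not depend on $s$ above $x_*$. Both $U_s$ and $U_p-S$ vanish at $\ellbar$, so integrating \eqref{fo:mixed} in $x$ and in $p$ proves (iii).
\end{proof}

\section{Reduced HJB System}

\subsection{Formal Reduced System}
The HJB system of \cite{CC}, written for the value function plus $\Phi(m)$, consists of a Bellman equation in $\ell$, a Neumann condition at $\ellbar$, and the vanishing of the $m$-derivative on the diagonal $\ell=m$. We look for an approximate solution of the form
\begin{equation}\label{fo:ansatz}
\Psi(t,\ell,m)=V(t,m)+U\bigl(t/T,P(t,m),\ell\bigr).
\end{equation}
The Neumann condition holds exactly. In the interior we neglect the time derivative of the second term. On the diagonal we replace $U_p$ by $S$. This leads to
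\begin{equation}\label{fo:reduced}
\partial_tV+\bar H(t/T,P)=0,\qquad\partial_mV+S(m)\,\partial_mP=0,
\end{equation}
with $V(T,m)=\Phi(m)$ and $P(t,\infty)=0$. We first solve this system, and then estimate the neglected terms.

\subsection{Solution of the Reduced System}
We construct $P$ from the integral equation
\begin{equation}\label{fo:P}
P(t,m)=\int_m^\infty\frac{\Phi'(x)}{S(x)}N(t,x)\,dx,\qquad N(t,x)=\exp\Bigl(-\frac1{S(x)}\int_t^T\eta\bigl(r/T,P(r,x)\bigr)dr\Bigr).
\end{equation}
In the variables $s=t/T$ and $y=T/S(m)$, the function $Q(s,y)=P(t,m)$ must satisfy
\begin{equation}\label{fo:Q}
Q(s,y)=\int_0^y\gamma(z)\exp\Bigl(-z\int_s^1\eta\bigl(r,Q(r,z)\bigr)dr\Bigr)dz,
\end{equation}
where $\gamma=\gamma_\Phi$ is defined by
\begin{equation}\label{fo:gamma}
\gamma_\Phi\Bigl(\frac T{S(m)}\Bigr)=\frac{\Phi'(m)S(m)}{T\,S'(m)},\qquad m>\ellbar.
\end{equation}
We set $\gamma_\Phi=0$ on $[T,\infty)$. For a charge of finite size, $\int_0^\infty\gamma_\Phi=\int_{\ellbar}^\infty\Phi'/S<\infty$.

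\begin{lemma}\label{le:volterra}
For every nonnegative $\gamma\in L^1_{\rm loc}([0,\infty))$, equation \eqref{fo:Q} has a unique continuous nonnegative solution on $[0,1]\times[0,\infty)$. If $\gamma_j\to\gamma$ in $L^1_{\rm loc}([0,\infty))$, the solutions converge locally uniformly. The solution does not decrease when $\gamma$ is increased or when $\eta$ is replaced by a smaller function with the same properties.
\end{lemma}

\begin{proof}
Consider the map $g\mapsto\exp(-z\int_\cdot^1\eta(r,g(r))\,dr)$ on $C([0,1];[0,\infty))$. It preserves order, because $\eta$ is nonincreasing in $p$. It is Lipschitz in the supremum norm, uniformly in $z$, because $\eta\ge1$ is Lipschitz and $z(1-s)e^{-z(1-s)}\le1$. Thus \eqref{fo:Q} is an integral equation in $y$ with locally integrable Lipschitz coefficient $C\gamma(y)$. Picard iteration from $0$ gives existence and the monotonicity assertions. Gronwall's lemma gives
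\[
\sup_{s\le1,\;z\le y}|Q_j-Q|(s,z)\le\|\gamma_j-\gamma\|_{L^1(0,y)}\exp\bigl(C\|\gamma\|_{L^1(0,y)}\bigr),
\]
which proves uniqueness and stability.
\end{proof}

So \eqref{fo:P} has a solution $P$, which is bounded and $C^1$. It satisfies
\begin{equation}\label{fo:dP}
\partial_mP=-\frac{\Phi'}SN,\qquad0\le\partial_tP\le\bar\eta\int_m^\infty\frac{\Phi'}{S^2}N\,dx,\qquad N(t,x)\le e^{-(T-t)/S(x)} .
\end{equation}
Set $V(t,m)=\Phi(m)+\int_t^T\bar H(r/T,P(r,m))\,dr$. Since $\partial_tN=\eta N/S$, we have
\[
\partial_mV=\Phi'-\Phi'\int_t^T\partial_rN\,dr=\Phi'N=-S\,\partial_mP .
\]
Hence $(V,P)$ solves \eqref{fo:reduced}.

\subsection{Approximation of the Value Function}
The reduced value and the reduced feedback are
\[
\bar v_\Phi=V(0,m_0)-\Phi(m_0)=\int_0^T\bar H\bigl(t/T,P(t,m_0)\bigr)dt,\qquad\delta^*(t,\ell,m)=\hat\delta\bigl(t/T,P(t,m),\ell\bigr).
\]
For fixed $T$ and $\Phi$, the feedback is bounded and Lipschitz in $(\ell,m)$. The Skorokhod map and the running maximum are Lipschitz in the supremum norm. The closed-loop equation \eqref{fo:state} therefore has a unique strong solution, and we also write $\delta^*$ for the resulting control.

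\begin{theorem}[Reduction]\label{thm:reduction}
Under the standing assumptions of Section~\ref{sec:problem}, there are constants $C$ and $T_0$ with the following property. Let $T\ge T_0$, let $\Phi$ be a charge of size $\Gamma$, and put $r_T=C(1+\Gamma)\log\log T$. Then
\begin{equation}\label{fo:upper}
J_\Phi(\delta^*)\le\bar v_\Phi+r_T,
\end{equation}
and every $\delta\in\cA$, with state process $(L,M)$, satisfies
\begin{equation}\label{fo:lower}
J_\Phi(\delta)\ge\bar v_\Phi+\frac\beta2\,\EE\int_0^T\bigl|\delta_t-\delta^*(t,L_t,M_t)\bigr|^2dt-r_T .
\end{equation}
In particular, $|v_\Phi-\bar v_\Phi|\le r_T$.
\end{theorem}

\begin{proof}
Fix $\delta\in\cA$. In this proof $U$ and its derivatives are evaluated at $(t/T,P(t,M_t),L_t)$, and $\cU_t$ denotes the value of $U$ at this point. Strong convexity in \eqref{fo:ergodic} gives
\[
\Delta_t:=\cL^{\delta_t}U+F(t/T,L_t,\delta_t)-\bar H\bigl(t/T,P(t,M_t)\bigr)\ge\frac\beta2\bigl|\delta_t-\delta^*(t,L_t,M_t)\bigr|^2,
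\]
and $\Delta_t=0$ when $\delta=\delta^*$.

We apply It\^o's formula to the function $\Psi$ of \eqref{fo:ansatz}. The $dK$ term vanishes, and $L=M$ on the support of $dM$. Using \eqref{fo:reduced}, we obtain
\[
d\Psi+F\,dt=\Bigl(\Delta_t+\frac{U_s}T+U_p\,\partial_tP\Bigr)dt+\bigl(U_p-S(M_t)\bigr)\partial_mP\,dM_t+\sigma U_x\,dW_t .
\]
The stochastic integral is a martingale. Indeed, for $\ell\le m$,
\[
P(t,m)S'(\ell)\le C\br mS(m)\int_m^\infty\frac{\Phi'}S\,dx,
\]
and the right-hand side grows polynomially in $m$ by \eqref{fo:tails}. By Proposition~\ref{pr:cell}(iii), for fixed $T$ and $\Phi$ the integrand $U_x$ is then bounded by a polynomial in $M_T$, which has moments of all orders. Taking expectations gives
\begin{equation}\label{fo:identity}
J_\Phi(\delta)-\bar v_\Phi=\EE\int_0^T\Delta_t\,dt-\EE\,\cU_T+I_1+I_2+I_3,
\end{equation}
where
\[
I_1=\cU_0+\frac1T\EE\int_0^TU_s\,dt,\quad I_2=\EE\int_0^TU_p\,\partial_tP\,dt,\quad I_3=\EE\int_0^T\bigl(U_p-S(M_t)\bigr)\partial_mP\,dM_t .
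\]

We bound these three terms with Proposition~\ref{pr:cell}(iii) and \eqref{fo:dP}. Since $P(0,m_0)\le C\cE$ and $\EE\br{L_t}\le C$, we have $|I_1|\le C(1+\cE)$. By Tonelli's theorem and \eqref{fo:exc2},
\[
0\le I_2\le C\int_{m_0}^\infty\frac{\Phi'(x)}{S(x)^2}\,\EE\Bigl[\int_0^{T\wedge\tau_x}e^{-(T-t)/S(x)}S(L_t)\,dt\Bigr]dx\le C\cE .
\]
In $I_3$ we substitute $x=M_t$, $t=\tau_x$, and get
\[
|I_3|\le C\int_{m_0}^\infty\frac{\Phi'(x)}{S(x)}\log\br x\;\EE\bigl[e^{-(T-\tau_x)/S(x)};\,\tau_x\le T\bigr]dx .
\]
By \eqref{fo:exc1}, the expectation is at most $e^{-T/(2S(x))}+\PP(\tau_x>T/2)\le3\omega(x)$. Hence $|I_3|\le C\cE$.

For every control, $\EE\,\cU_T\ge-C\EE\br{L_T}\ge-C$. Taking $\delta=\delta^*$ in \eqref{fo:identity} and using Lemma~\ref{le:integral} proves \eqref{fo:upper}.

For the lower bound, suppose first that $\delta=\dlow$ on $[T-h,T]$. Then \eqref{fo:exc3} gives
\[
\EE\,\cU_T\le C+C\,\EE\bigl[P(T,M_T)S(L_T)\bigr]=C+C\int_{m_0}^\infty\frac{\Phi'(x)}{S(x)}\EE\bigl[S(L_T);\tau_x>T\bigr]dx\le C(1+\cE),
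\]
and \eqref{fo:lower} follows from \eqref{fo:identity}.

For a general $\delta$, let $\tilde\delta$ agree with $\delta$ before $T-h$ and equal $\dlow$ afterwards. By Lemma~\ref{le:comparison}, this change does not increase the peak, and it modifies the expected running cost by at most $Ch$. Thus $J_\Phi(\delta)\ge J_\Phi(\tilde\delta)-Ch$. The integrals in \eqref{fo:lower} for $\delta$ and for $\tilde\delta$ also differ by at most $Ch$. Since $h=\lambda^{-1}\log\log T$, the proof is complete.
\end{proof}

\begin{remark}
By \eqref{fo:dP}, the price $P(t,M_t)$ rises as long as the record stands, and falls when the record is broken. For constant DR data, the feedback $\delta^*$ at a given load therefore tightens between records and relaxes at each new record. By \eqref{fo:upper} and \eqref{fo:lower}, the expected squared distance between an $\varepsilon$-optimal control and this feedback, integrated over the whole billing period, is at most $2(\varepsilon+2r_T)/\beta$.
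\end{remark}

\section{Limit Law of the Optimal Peak}

\subsection{Record Processes with State-Dependent Intensity}
We describe the record by $y=T/S(m)$, so that a high peak corresponds to a small $y$. We adapt the Poisson construction of extremal processes \cite{Resnick} by adding a state-dependent thinning.

Consider a Poisson point process with Lebesgue intensity on $(0,1]\times(0,\infty)\times[0,\bar\eta]$. A point $(s,z,\xi)$ has \emph{time} $s$, \emph{height} $z$ and \emph{mark} $\xi$. Let $\alpha:[0,1]\times(0,\infty)\to[1,\bar\eta]$ be continuous. The \emph{record process with intensity} $\alpha$ starts from $Y_0<\infty$, and jumps to $z$ at time $s$ whenever a point $(s,z,\xi)$ satisfies
\[
z<Y_{s-}\qquad\text{and}\qquad\xi\le\alpha(s,Y_{s-}).
\]
It has finitely many jumps, and its generator is $g\mapsto\alpha(s,y)\int_0^y(g(z)-g(y))\,dz$.

The process can also be started from $Y_0=\infty$. Call a point a \emph{reset} if it is lower than all earlier points and its mark is at most $1$. The points lower than all earlier points accumulate at time $0$, where their heights tend to infinity, and their marks are independent and uniform. So, almost surely, there are resets with arbitrarily small times and arbitrarily large heights. At a reset lower than $Y_0$, the process jumps to the height of the reset, whatever its past and whatever $\alpha$. Restarting from the resets therefore defines $Y$ consistently on $(0,1]$ when $Y_0=\infty$.

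For $y\ge0$, let $Y^y$ be the process started from $\infty$ and built from the points of height greater than $y$ only.

\begin{lemma}\label{le:records}
Let $Y=Y^0$ have intensity $\alpha$ and start from $\infty$.
\begin{itemize}
\item[(i)] (Stability) Suppose that $\alpha_j\to\alpha$ pointwise and $y_j\to\infty$, with $y_j\in(0,\infty]$. Almost surely, for all large $j$, the process with intensity $\alpha_j$ started from $y_j$ has terminal value $Y_1$.
\item[(ii)] (Monotonicity) Suppose that $\alpha(s,\cdot)$ is nonincreasing, that $\tilde\alpha\le\alpha$, and that $y\le y'$. Then $Y^y\le\tilde Y^{y'}$, where the tilde refers to the intensity $\tilde\alpha$.
\item[(iii)] (Distribution) The law of $Y_1$ has no atoms, and for $y>0$,
\[
\PP(Y_1>y)=\EE\,e^{-y\Lambda_y},\qquad\Lambda_y=\int_0^1\alpha(s,Y^y_s)\,ds .
\]
\end{itemize}
\end{lemma}

\begin{proof}
For (i), fix a reset. For large $j$, the two processes agree at its time. Afterwards only the finitely many lower points matter. Almost surely, no point $(s,z,\xi)$ has $\xi=\alpha(s,z')$ with $z'$ the height of another point. Hence all the later decisions agree when $j$ is large.

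For (ii), the two processes agree at every reset higher than $y'$. Suppose that $Y^y_{s-}\le\tilde Y^{y'}_{s-}$ and that $\tilde Y^{y'}$ accepts the point $(s,z,\xi)$. Then $\xi\le\tilde\alpha(s,\tilde Y^{y'}_{s-})\le\alpha(s,Y^y_{s-})$. So either $Y^y_{s-}\le z$, or $Y^y$ accepts the point too. In both cases the order is preserved.

For (iii), $Y_1$ is the height of a Poisson point, so its law has no atoms. The processes $Y$ and $Y^y$ agree until $Y$ accepts a point of height at most $y$. Thus $Y_1>y$ if and only if no point has $z\le y$ and $\xi\le\alpha(s,Y^y_{s-})$. The points of height at most $y$ are independent of $Y^y$, and this region has volume $y\Lambda_y$.
\end{proof}

\subsection{Convergence of the Rescaled Peak}
For $k\in(0,\infty)$, let $Q^k$ be the solution of \eqref{fo:Q} with $\gamma\equiv k$. Let $Y$ be the record process started from $\infty$ with intensity
\[
\alpha^k(s,y)=\eta\bigl(s,Q^k(s,y)\bigr),
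\]
and set $Z^{(k)}=-\log Y_1$.

\begin{theorem}[Limit law]\label{thm:limit}
Under the standing assumptions, suppose that $k_T\to k\in(0,\infty)$. For every asymptotically optimal family of controls, the rescaled peak $Z_T$ converges in law to $Z^{(k)}$ as $T\to\infty$.
\end{theorem}

\begin{proof}
We recover the law of the peak from the response of the value to a small change of the charge. Let $\Phi^0=\kappa\varphi$. By \eqref{fo:gamma} and \eqref{fo:tails}, with $m=S^{-1}(T/y)$,
\[
\gamma_{\Phi^0}(y)=(1+o(1))\,k_T\,(m/m_T)^{n-1}
\]
uniformly for $y$ in bounded sets. On such sets $1/2\le m/m_T\le C(1+\log^+(1/y))$ for large $T$, and $m/m_T\to1$ locally uniformly in $(0,\infty)$. Hence $\gamma_{\Phi^0}\to k$ locally uniformly in $(0,\infty)$, and in $L^1_{\rm loc}([0,\infty))$.

Fix $g\in C^1_c((0,\infty))$ and $\theta\ne0$ with $|\theta|\sup|yg'(y)|\le k/2$. Define
\[
\Phi^1=\Phi^0+\theta\,T\,g(T/S),\qquad\text{so that}\qquad\gamma_{\Phi^1}(y)=\gamma_{\Phi^0}(y)-\theta\,y\,g'(y).
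\]
For large $T$, the function $\Phi^1$ is nondecreasing. The derivative of the perturbation is $O(Tm_T)$, so both charges have sizes bounded in $T$. Also $g(y_0)=0$ for large $T$, where $y_0=T/S(m_0)$. Let $(\delta^T)$ be asymptotically optimal. Theorem~\ref{thm:reduction}, applied to both charges, gives
\begin{equation}\label{fo:perturb}
\theta\,\EE\,g\Bigl(\frac T{S(M_T)}\Bigr)=\frac{J_{\Phi^1}(\delta^T)-J_{\Phi^0}(\delta^T)}T\ge\frac{\bar v_{\Phi^1}-\bar v_{\Phi^0}}T-o(1).
\end{equation}

We now bound the difference of the reduced values. For $i=0,1$, let $Q_i(s,y)$ and $w_i(s,y)$ be the functions $P$ and $V/T$ associated with $\Phi^i$, written in the variables $(s,y)$. System \eqref{fo:reduced} becomes
\[
\partial_sw_i=-\bar H(s,Q_i),\qquad y\,\partial_yw_i=-\partial_yQ_i.
\]
By Tonelli's theorem, the second equation gives
\[
\int_0^y\bigl(w_i(s,z)-w_i(s,y)\bigr)dz=Q_i(s,y).
\]
Let $X^{T,\theta}$ be the record process with intensity $\eta(s,Q_1(s,y))$ started from $y_0$. Its space-time generator maps $w_1-w_0$ to
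\[
\bar H(s,Q_0)-\bar H(s,Q_1)+\eta(s,Q_1)(Q_1-Q_0),
\]
which is nonpositive because $\bar H(s,\cdot)$ is concave. For fixed $T$, the function $w_1-w_0$, its time derivative and the jump rates are bounded. Since $w_1-w_0=\theta g$ at $s=1$, Dynkin's formula yields
\[
\frac{\bar v_{\Phi^1}-\bar v_{\Phi^0}}T=(w_1-w_0)(0,y_0)\ge\theta\,\EE\,g(X^{T,\theta}_1).
\]

Let $X^\theta$ be the record process started from $\infty$ and associated in the same way with $\gamma(y)=k-\theta yg'(y)$. Lemma~\ref{le:volterra} and Lemma~\ref{le:records}(i) show that $\EE g(X_1^{T,\theta})\to\EE g(X_1^\theta)$ as $T\to\infty$, and that $\EE g(X^\theta_1)\to\EE g(Y_1)$ as $\theta\to0$. We divide \eqref{fo:perturb} by $|\theta|$ and let $T\to\infty$. Letting $\theta\to0$ from each side then gives
\[
\EE\,g\bigl(T/S(M_T)\bigr)\longrightarrow\EE\,g(Y_1).
\]
As $Y_1\in(0,\infty)$ almost surely, $\log(S(M_T)/T)$ converges in law to $Z^{(k)}$. Finally, by \eqref{fo:tails}, the increasing functions
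\[
z\longmapsto\log\Bigl(\frac1TS\Bigl(m_T+\frac{\sigma^2z}{2\lambda m_T}\Bigr)\Bigr)
\]
converge locally uniformly to the identity. So $Z_T$ has the same limit.
\end{proof}

\subsection{Shape of the Limit Law}
Let $G$ be a standard Gumbel variable, so that $\PP(G\le z)=\exp(-e^{-z})$ and $\Var G=\pi^2/6$. If an intensity does not depend on $y$, Lemma~\ref{le:records}(iii) shows that $-\log Y_1$ has the law of $G+\log\int_0^1\alpha(s)\,ds$. The optimal intensity does depend on $y$, and this changes the type of the law.

\begin{theorem}[Excess dispersion]\label{thm:shape}
Assume \eqref{fo:ND} in addition to the standing assumptions, and let $k\in(0,\infty)$. There is a strictly increasing function $\psi:\RR\to[0,\log\bar\eta]$ such that
\begin{equation}\label{fo:cdf}
\PP(Z^{(k)}\le z)=\exp\bigl(-e^{-z+\psi(z)}\bigr),\qquad z\in\RR .
\end{equation}
Consequently:
\begin{itemize}
\item[(i)] any two distinct quantiles of $Z^{(k)}$ are strictly farther apart than the corresponding quantiles of $G$;
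\item[(ii)] $\Var Z^{(k)}>\pi^2/6$;
\item[(iii)] the law of $Z^{(k)}$ is not of Gumbel, Fr\'echet or reversed Weibull type.
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{fo:Q}, $Q^k(s,\cdot)$ is strictly increasing. By Proposition~\ref{pr:cell}(ii), $\alpha^k(s,\cdot)$ is then strictly decreasing. Let $0<y<y'$. Lemma~\ref{le:records}(ii) gives $Y^y\le Y^{y'}$, and hence $\Lambda_y\ge\Lambda_{y'}$. With positive probability, there is a point with time less than $1/2$, height in $(y,y')$ and mark at most $1$. On this event $Y^y<y'<Y^{y'}$ on $[1/2,1]$, so $\Lambda_y>\Lambda_{y'}$.

Set $\nu(y)=-y^{-1}\log\EE e^{-y\Lambda_y}$, which belongs to $[1,\bar\eta]$. Jensen's inequality and the preceding comparison give
\[
\nu(y')\le-\frac1y\log\EE e^{-y\Lambda_{y'}}<\nu(y).
\]
By Lemma~\ref{le:records}(iii), formula \eqref{fo:cdf} holds with $\psi(z)=\log\nu(e^{-z})$, and this function is strictly increasing.

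Write $Z=Z^{(k)}$. Its distribution function is continuous, so by \eqref{fo:cdf} the map $z\mapsto z-\psi(z)$ is continuous and nondecreasing. It sends each quantile of $Z$ to the corresponding quantile of $G$, which proves (i). Moreover $Z-\psi(Z)$ has the law of $G$, and therefore
\[
\Var Z=\frac{\pi^2}6+2\Cov\bigl(Z-\psi(Z),\psi(Z)\bigr)+\Var\psi(Z).
\]
The covariance of two nondecreasing functions of $Z$ is nonnegative, and the last term is positive. This proves (ii).

The law of $Z$ is unbounded in both directions, which excludes the Fr\'echet and reversed Weibull types. If it were of Gumbel type, $\psi$ would be affine. This is impossible for a bounded strictly increasing function.
\end{proof}

\section{Implications for Tariffs}\label{sec:implications}

We first justify calling the scale $k_T\to k\in(0,\infty)$ critical. Note that $\hat\delta(t/T,0,\ell)$ is the feedback $\delta^*$ of the problem with no peak charge.

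\begin{proposition}[Tariffs outside the critical scale]\label{pr:outside}
Let $(\delta^T)$ be asymptotically optimal.
\begin{itemize}
\item[(i)] If $k_T\to0$, then $\displaystyle\frac1T\,\EE\int_0^T\bigl|\delta^T_t-\hat\delta(t/T,0,L_t)\bigr|^2dt\to0$.
\item[(ii)] If $k_T\to\infty$, then $Z_T$ converges in law to $G$, as it does under full curtailment.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\Phi=\kappa\varphi$. We use \eqref{fo:dP} for $t\le T/2$ and \eqref{fo:exc1} for $t>T/2$. With Lemma~\ref{le:integral}, they give
\[
\EE P(t,M_t)=\int_{m_0}^\infty\frac{\Phi'}SN(t,x)\,\PP(\tau_x>t)\,dx\le2\int_{m_0}^\infty\frac{\Phi'}S\,\omega\,dx\le Ck_T .
\]
Since $\hat\delta$ is bounded and Lipschitz in $p$, we have $|\hat\delta(s,p,x)-\hat\delta(s,0,x)|^2\le Cp$. Assertion (i) now follows from \eqref{fo:upper} and \eqref{fo:lower}.

For (ii), let $\underline M_T\le M_T$ be the peak under full curtailment, and let $\underline Z_T$ be its rescaled version. We apply Theorem~\ref{thm:limit} with $A=\{\dlow\}$ and any critical tariff. In that case $\eta\equiv1$, so $\underline Z_T$ converges in law to $G$. Expected running costs are $O(T)$ for all controls, so comparison with full curtailment gives
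\[
\kappa\,\EE\bigl[\varphi(M_T)-\varphi(\underline M_T)\bigr]\le CT
\]
for large $T$. The event $\{\underline M_T\ge m_T/2\}$ has probability tending to $1$. On this event,
\[
\kappa\bigl(\varphi(M_T)-\varphi(\underline M_T)\bigr)\ge k_TT(Z_T-\underline Z_T)/C.
\]
Hence $Z_T-\underline Z_T\to0$ in probability.
\end{proof}

For a tariff proportional to the length of the billing period, the two charges considered in \cite{CC} thus behave differently. The quadratic charge is critical. The linear charge has $k_T\to0$, so it has asymptotically no effect on the control, in the mean-square sense of (i).

At the critical scale, the peak charge and the DR program reinforce each other.

\begin{proposition}[Dependence on the two incentives]
If $k$ is increased, or if the function $\Pi$ is increased pointwise, then the price $Q^k(s,y)$ does not decrease at any $(s,y)$, and $Z^{(k)}$ does not increase in the stochastic order. Moreover, $Z^{(k)}$ converges in law to $G+\log\int_0^1\eta(s,0)\,ds$ as $k\to0$, and to $G$ as $k\to\infty$.
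\end{proposition}

\begin{proof}
We first show that $\eta$ is nonincreasing in $\Pi$. As $\eta(s,p)$ depends on $s$ only through the numbers $\Pi(s)$ and $B(s)$, it suffices to take $B$ constant and $\Pi'\ge0$, and to show that $U_{xs}\ge0$. Differentiating \eqref{fo:ODE} at fixed $p$ gives
\[
\tfrac{\sigma^2}2\,\partial_x(\hat\rho\,U_{xs})=\hat\rho\,\bigl(\partial_s\bar H+\Pi'(s)(B-x)^+\bigr).
\]
The last factor is nonincreasing in $x$. So $\hat\rho U_{xs}$ is first nondecreasing and then nonincreasing. It vanishes at $\ellbar$, and at infinity by \eqref{fo:mixed}, so it is nonnegative. Hence $\hat\delta$ is nonincreasing in $\Pi$, and by \eqref{fo:eta} so is $\eta$.

Lemma~\ref{le:volterra} now gives the monotonicity of $Q^k$. It follows that $\alpha^k$ is nonincreasing in $k$ and in $\Pi$. Lemma~\ref{le:records}(ii), used with a common bound $\bar\eta$, gives the stochastic order. Finally,
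\[
k(1-e^{-\bar\eta y})/\bar\eta\le Q^k(s,y)\le ky.
\]
Thus $\alpha^k(s,y)$ tends to $\eta(s,0)$ as $k\to0$ and to $1$ as $k\to\infty$, and Lemma~\ref{le:records}(i) gives the two limits.
\end{proof}

\begin{remark}[Scope of the results]
Computing $\bar v_\Phi$ and $\delta^*$ requires only the initial value problem \eqref{fo:ODE} and the integral equation \eqref{fo:P}. The results are asymptotic, however. The constants can be large when $\sigma$ is small, and we do not claim that the order $\log\log T$ is optimal. The assumption $b>0$ provides the uniform saturation level $x_*$, and the constant level $\Theta$ makes $S$ independent of time. The case $b=0$ and the seasonal profiles $\Theta_t$ allowed in \cite{CC} are not covered.
\end{remark}

\end{document}
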